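# The Cost of Feedback in Off-Policy Evaluation for Confounded Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In bridge-function methods for confounded POMDPs, the current observation is both a proxy for the hidden state and the input of the evaluation policy. We determine the statistical cost of this double use under linear dynamics and Gaussian observations. We first show that value bridge functions fail to exist for threshold and logistic policies in scalar systems, including the one used in the original simulations of the method. We next assume that a weight bridge lies in a known finite class, and prove that the minimax error is $n^{-\theta/2+o(1)}$, with $\theta$ given by a Riccati recursion. When the policy reads every sensor and rewards do not depend on the state, $\theta$ is the smallest eigenvalue of a backward Kalman gain. A kernel minimax estimator attains this rate without knowing the system. Finally, for a static confounder and a discounted infinite horizon, open-loop policies have error $n^{-1/2+o(1)}$, whereas every policy that responds to the state has minimax error $\exp(-\Theta(\sqrt{\log n}))$.

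## 1 Introduction

Sequential decision rules in medicine and other costly domains must often be assessed from logged data. This task is called off-policy evaluation (OPE). It is especially difficult when the logged actions depended on information that was never recorded. A partially observable Markov decision process (POMDP) describes this situation by letting the behavior policy see a hidden state.

Tennenholtz et al. (2020) and Nair and Jiang (2021) identified policy values in tabular versions of this model. Shi, Uehara, Huang and Jiang (2021) reached continuous spaces by introducing a weight bridge and a value bridge. When both exist and lie in known classes, their estimators converge at the rate $n^{-1/2}$.

Shi et al. point out that, unlike in earlier work on negative controls, their evaluation policy reads the same observation that serves as the proxy. Their value bridge must therefore solve

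$$
\mathbb E[b_V(a,O)\mid S=s]=\mathbb E[\pi^e(a\mid O)\mid S=s]\;q(s,a), \tag{1}
$$

where $q$ is the latent Q-function. The right side contains one conditional expectation for each present or future decision. The left side has a single observation with which to reproduce them all. We ask whether one observation suffices, and what accuracy remains possible when it does not.

First, we show that (1) has no solution in scalar linear Gaussian systems with threshold or logistic policies, unless the two actions are equivalent (Theorem 1).

Second, we find the exact minimax exponent for linear systems of any dimension and horizon (Theorems 2 and 3). It compares the information about the present state in the present observation with the information in everything that the policy and the reward will read later. The upper bound needs no value bridge, closedness condition or bound on ill-posedness.

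Finally, for static confounders we prove a dichotomy over all stationary memoryless policies (Theorem 4). Any response to the state, however weak, makes the minimax rate slower than every power of $n$.

### 1.1 Related Works

**OPE with Unmeasured Confounders.** The guarantees of Bennett and Kallus (2021), Shi et al. (2021) and Lu et al. (2022) assume outcome or value bridges. Miao et al. (2022) obtain nonparametric upper bounds under closedness and ill-posedness conditions, with a proxy separate from the policy's input. Uehara et al. (2022) construct analogous functions for linear policies and quadratic costs, where the value functions are polynomials. To our knowledge, the failure of (1) and the resulting rates have not been described.

**Lower Bounds in POMDPs.** Hu and Wager (2021) obtain slow minimax rates governed by overlap and mixing. Jajoo (2026) and Luo et al. (2026) prove exponential dependence on the horizon under history-dependent logging. These results concern unconfounded data. In our class, importance sampling with the true weights has error $O(n^{-1/2})$, so the loss comes entirely from learning the weights.

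**Functionals of Inverse Problems.** Severini and Tripathi (2012) link root-$n$ estimability to solvability of an adjoint equation. Kallus et al. (2021) and Bennett et al. (2023) give guarantees when the relevant solutions exist. Graham and Rotnitzky (2026) show that existence alone does not permit locally uniform inference. Shen et al. (2026) study inference when the primal equation has no solution.

We borrow the two-point modulus method (Donoho and Liu, 1991) and logarithmic convexity of the heat flow (Agmon and Nirenberg, 1963). The closest statistical precedent is Butucea and Comte (2009), where polynomial rates arise for sufficiently smooth functionals in Gaussian deconvolution. The new steps here are to compute the exact smoothness that feedback leaves in a value function, and to build indistinguishable loggers that both have weight bridges.

## 2 Problem Formulation

Write $N,N'$ for independent standard normal vectors and $\varphi_v$ for the density of $\mathcal N(0,vI)$. Fix $\gamma\in(0,1)$ and $1\le H\le\infty$. States $S_t\in\mathbb R^d$, observations $O_t\in\mathbb R^m$ and actions $A_t\in\{0,1\}$ satisfy

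$$
O_t=CS_t+\mathcal N(0,I),\qquad S_{t+1}=FS_t+\xi_t+\mathcal N(0,\Sigma). \tag{2}
$$

Here $F$ is invertible and $\Sigma\succeq0$. The input $\xi_t$ has an arbitrary law depending only on $(t,A_t)$, and may take a special value that ends the episode. Any term involving $S_t$, $O_t$ or $R_t$ is read as zero if the episode ended before time $t$. The reward $R_t\in[-1,1]$ is drawn given $(S_t,A_t)$ with mean $r_t(S_t,A_t)$. All these draws use independent noise.

The behavior policy $\pi^b_t(a\mid s)$ depends on the state. As in Shi et al., a preliminary observation $O_{-1}$ is independent of the trajectory given $S_0$. The data are $n$ independent complete observed trajectories, and $\mathbb E_{\mathcal D}$ denotes their average. We write $\mathfrak J_{t-1}$ for everything observed before $O_t$.

The target is $J(\pi^e)=\mathbb E_{\pi^e}\sum_{t<H}\gamma^tR_t$ for a given policy $\pi^e(a\mid o)$. Suppose this policy depends on $o$ only through $Mo$, where $M$ has orthonormal rows. One may always take $M=I$. Put

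$$
\Gamma=C^\top M^\top MC,\qquad \bar\pi(a\mid s)=\mathbb E\,\pi^e(a\mid Cs+N).
$$

For an open-loop policy, which ignores $o$, take $\Gamma=0$.

**Definition 1 (Information classes).** For a matrix $\mathcal I\succeq0$, let $\mathcal E(\mathcal I)$ consist of the entire functions $f$ with

$$
\|f\|_{\mathcal I}:=\sup_{x,y\ \mathrm{real}}|f(x+iy)|\,e^{-y^\top\mathcal Iy/2}<\infty .
$$

If $|g|\le1$, then $s\mapsto\mathbb E\,g(Ls+N)$ has norm at most one in $\mathcal E(L^\top L)$. This follows from $|\varphi_1(u-L(x+iy))|=e^{|Ly|^2/2}\varphi_1(u-Lx)$. Thus $\mathcal E(\mathcal I)$ contains the mean of every bounded function of a Gaussian measurement with Fisher information $\mathcal I$. The same calculation gives

$$
\sum_a|\bar\pi(a\mid x+iy)|\le e^{y^\top\Gamma y/2}. \tag{3}
$$

**Definition 2 (Sharp policies).** A link $g:\mathbb R\to[0,1]$ is *sharp* if, for some $\kappa$ and all large $|t|$,

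$$
|(g*\varphi_1)(it)|\ge e^{t^2/2-\kappa|t|}.
$$

A policy is sharp if $\pi^e(1\mid o)=\prod_jg_j((Mo)_j)$ with every $g_j$ sharp.

**Lemma 1.** Threshold functions and nonconstant logistic functions are sharp.

## 3 One-Dimensional Dynamic Processes

We begin with a scalar example, in which we allow unbounded rewards. Let $H=\infty$ and

$$
O_t=S_t+\mathcal N(0,\sigma^2),\quad S_{t+1}=\rho S_t+x_{A_t}+\mathcal N(0,\eta^2),\quad r(s,a)=\beta s+\beta_a, \tag{4}
$$

where $\sigma,\eta>0$, $0<|\rho|\le1$, and $x_0,x_1$ are constants. For an open-loop policy, $q$ is affine in $s$, so $\pi^e(a)q(o,a)$ is a value bridge.

**Theorem 1 (Nonexistence of value bridges).** In (4), let $\pi^e(1\mid\cdot)$ be a threshold or nonconstant logistic function. Suppose

$$
\beta_1-\beta_0+\frac{\gamma\beta(x_1-x_0)}{1-\gamma\rho}\ne0. \tag{5}
$$

Then no conditionally integrable $b_V$ satisfies (1) for both actions and almost every $s$.

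Condition (5) says that the two constant policies have different values. The one-dimensional experiment of Shi et al. has $\rho=\eta=1/2$, $x_a=2a-1$, logistic evaluation policies, and an affine reward increasing in both state and action. Their existence assumption therefore fails for every noise level and policy tested in that experiment.

Their estimates nevertheless improved with the sample size. This suggests studying the rate of estimation directly.

## 4 OPE without Value Bridges

### 4.1 The Information Recursion

Fix $B\ge1$, a matrix $\Lambda\succeq0$, and a known finite class $\mathcal W$ of sequences $b=(b_t)_{t<H}$ satisfying $\|b_t\|_\infty\le B\gamma^{-t/2}$.

**Assumption 1 (Model class).**

(a) Some $b\in\mathcal W$ is a weight bridge. That is, for every $t$ and bounded $f$,

$$
\mathbb E[b_t(A_t,\mathfrak J_{t-1})f(A_t,S_t)]=\sum_a\mathbb E_{\pi^e}f(a,S_t).
$$

(b) $\|r_t(\cdot,a)\|_\Lambda\le1$ for all $t,a$.

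(c) $\sum_t\gamma^{t/2}\,\mathbb E e^{|S_t|/B}\le B$.

Part (a) is the integrated form of the time-inhomogeneous weight bridge equation of Shi et al. Part (b) includes rewards computed from a Gaussian measurement with information $\Lambda$. When $\Lambda=0$, mean rewards depend only on time and action. Part (c) holds for large $B$ if, for example, $\|F\|\le1$, the inputs are uniformly bounded and $S_0$ has exponential tails.

Let $\Phi_\Sigma(\mathcal I)=\mathcal I(I+\Sigma\mathcal I)^{-1}$, and define

$$
\mathcal I_1=\Gamma+\Lambda,\qquad \mathcal I_{h+1}=\Gamma+F^\top\Phi_\Sigma(\mathcal I_h)F, \tag{6}
$$

$$
\theta_h=\max\{\theta\in[0,1]:\theta\,\mathcal I_h\preceq C^\top C\},\qquad \theta^*=\inf_{1\le h\le H}\theta_h. \tag{7}
$$

At time $t$, the right side of (1) is $Q_t=\sum_{h=1}^{H-t}\gamma^{h-1}Q_{t,h}$, where

$$
Q_{t,h}(a,s)=\bar\pi(a\mid s)\,\mathbb E_{\pi^e}[R_{t+h-1}\mid S_t=s,A_t=a].
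$$

**Lemma 2 (Information in the value function).** Under Assumption 1(b),

$$
\sum_a|Q_{t,h}(a,x+iy)|\le e^{y^\top\mathcal I_hy/2}.
$$

Each decision adds information $\Gamma$, and process noise removes some. The proxy supplies only $C^\top C$.

### 4.2 Estimation

For $b\in\mathcal W$, set $\omega_0=1$ and $\omega_{t+1}=b_t(A_t,\mathfrak J_{t-1})\pi^e(A_t\mid O_t)$. Define the residuals

$$
e^b_{t,a}=\omega_t-b_t(a,\mathfrak J_{t-1})\mathbf 1\{A_t=a\}
$$

and the weighted value $J_b=\mathbb E\sum_{t<H}\gamma^t\omega_{t+1}R_t$.

**Lemma 3 (Error identity).** For every $b\in\mathcal W$,

$$
J(\pi^e)-J_b=\sum_{t,a}\gamma^t\,\mathbb E[e^b_{t,a}Q_t(a,S_t)].
$$

If $b$ is a weight bridge, then $\mathbb E[e^b_{t,a}f(S_t)]=0$ for all bounded $f$.

With $\epsilon=1/\log n$, let $\hat b$ minimize

$$
\hat L(b)=\sum_{t,a}\gamma^t\big\|\mathbb E_{\mathcal D}[e^b_{t,a}\,\varphi_\epsilon(\cdot-O_t)]\big\|_{L^2(\mathbb R^m)}
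$$

over $\mathcal W$. Let $\hat J$ be the empirical version of $J_{\hat b}$.

Each norm is a maximum over the unit ball of the reproducing kernel Hilbert space with kernel $\varphi_{2\epsilon}(o-o')$. Hence $\hat J$ is a version of the minimax importance sampling estimator of Shi et al., with a slowly shrinking bandwidth. It does not use $C$, $F$, $\Sigma$ or $\Lambda$.

### 4.3 Theoretical Results

**Theorem 2 (Convergence rate).** Under Assumption 1, for $n\ge\max\{3,\log(2|\mathcal W|)\}$,

$$
\mathbb E|\hat J-J(\pi^e)|\le c\,(\log n)^{5m/4}\sum_{h=1}^H\gamma^{h-1}\Big(\frac{\log(2|\mathcal W|)}{n}\Big)^{\theta_h/2},
$$

where $c$ depends only on $B$, $\gamma$, $m$ and $\|C\|$.

Now fix $(C,F,\Sigma,\Lambda,\gamma,H,\pi^e,B,\mathcal W)$ and define

$$
\mathcal R_n=\inf_{\tilde J}\ \sup\ \mathbb E|\tilde J-J(\pi^e)|.
$$

The infimum is over all estimators, and the supremum is over all models (2) satisfying Assumption 1. Put $B_0=6\,\mathbb Ee^{|N|}/(1-\sqrt\gamma)$, with $N$ of dimension $d$.

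**Theorem 3 (Exact minimax exponent).** There is an explicit two-element class $\mathcal W_0$, depending only on $\gamma$ and $\pi^e$, with the following property. If $\pi^e$ is sharp, $B\ge B_0$ and $\mathcal W\supseteq\mathcal W_0$, then

$$
\mathcal R_n=n^{-\theta^*/2+o(1)}.
$$

Three features of this result deserve comment.

First, when $\theta^*<1$, the two models in the lower bound share their transitions and rewards. They differ only in the law of $(O_{-1},S_0,A_0)$. Revealing which member of $\mathcal W_0$ is correct would reduce the error to $O(n^{-1/2})$.

Second, $\Lambda=0$ gives $\theta_1=1$. The one-step problem then has the parametric exponent, and the whole loss is due to repeated feedback.

Third, the exponent does not depend on the logistic slope, provided the slope is nonzero.

The following examples take $\Lambda=0$ and a sharp policy.

**Example 1 (Kalman gain).** Let $M=I$ and let $C$ have full column rank. Then (6) is the backward information filter of Fraser and Potter (1969). Its gain is $\mathcal I_h^{-1}C^\top$, and

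$$
\theta_h=\lambda_{\min}(\mathcal I_h^{-1}C^\top C).
$$

With the scalar parameters of (4), $\theta_h$ is the gain itself:

$$
\theta_1=1,\qquad \frac1{\theta_{h+1}}=1+\frac{\rho^2}{\theta_h+\eta^2/\sigma^2}.
$$

For $\rho=\eta=1/2$ and $\sigma=0.5,\,1,\,1.5$, the limits are approximately $0.88,\,0.81,\,0.78$.

**Example 2 (Horizon in the exponent).** If $\rho=1$ and $\eta=0$, then $\theta_h=1/h$. For fixed $H$, accuracy $\varepsilon$ requires $\varepsilon^{-2H+o(1)}$ trajectories.

**Example 3 (Reserving sensors).** Suppose a scalar state is logged by $m$ independent sensors of equal precision, and the policy reads just one. The exponent becomes $\min\{1,m\theta^*\}$, where $\theta^*$ is the one-sensor exponent. One unused sensor restores the parametric exponent in all three cases of Example 1. In Example 2, exactly $H-1$ unused sensors are needed.

## 5 Static Confounders

For $H=\infty$, Example 2 gives $\theta^*=0$. Discounting still permits consistent estimation. We now find its speed, for an arbitrary measurable policy.

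**Theorem 4 (Feedback dichotomy).** Let $F=I$, $\Sigma=0$, $H=\infty$, $\Lambda\preceq C^\top C$, $B\ge B_0$ and $\mathcal W\supseteq\mathcal W_0$.

1. If $\bar\pi(1\mid\cdot)$ is constant, then $\mathcal R_n=n^{-1/2+o(1)}$.
2. Otherwise there is $c_1<\infty$ such that, for every $c_2<\sqrt{2\log(1/\gamma)}$ and all large $n$,

$$
e^{-c_1\sqrt{\log n}}\le\mathcal R_n\le e^{-c_2\sqrt{\log n}}.
$$

When $C$ is invertible, the first case consists exactly of the policies that are constant almost everywhere. The second case includes analytic policies and policies arbitrarily close to open-loop. It also holds for every $C$, so no fixed number of reserved sensors restores a polynomial rate. In the models used for the lower bound, the state never moves.

## 6 Conclusion

A feedback policy accumulates dependence on the hidden state that a single proxy may be unable to reproduce. For linear systems with Gaussian observations, recursion (6) measures this accumulation and determines the minimax exponent.

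Our lower bounds are worst-case statements. They use an action that ends the episode and an irregular initial logging rule, and do not give the local rate at the particular simulation of Section 3. The $n^{o(1)}$ factor in Theorem 3 and the best constant in Theorem 4 remain undetermined.

## Appendix A: Omitted Proofs

We write $\hat u(k)=\int u(s)e^{ik\cdot s}ds$. Constants $c$ may change between occurrences.

### A.1 Proofs for Sections 2 and 3

For $f$ of at most linear growth, completing the square gives

$$
(f*\varphi_v)(ivk)=e^{v|k|^2/2}\,\widehat{f\varphi_v}(k). \tag{8}
$$

**Proof of Lemma 1.** By (8), we need $|\widehat{g\varphi_1}(t)|\ge e^{-\kappa|t|}$. By conjugation it suffices to take $t>0$.

For a threshold at $x$, two integrations by parts give modulus $\varphi_1(x)/t+O(t^{-2})$.

For $g(x)=(1+e^{wx+w_0})^{-1}$, shift the contour to $\operatorname{Im}x=2\pi/|w|$, where $g$ is bounded. The shift crosses one simple pole, at height $\pi/|w|$. The modulus is therefore $ce^{-\pi t/|w|}+O(e^{-2\pi t/|w|})$ with $c>0$. ∎

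**Proof of Theorem 1.** Rescale the state so that $\sigma=1$, and put $v=\eta^2$. The value function $V=\sum_a\bar\pi(a\mid\cdot)q(\cdot,a)$ has at most linear growth on $\mathbb R$, and

$$
q(s,a)=\beta s+\beta_a+\gamma(V*\varphi_v)(\rho s+x_a). \tag{9}
$$

Hence $q$ and $V$ extend to entire functions.

Suppose $b_V$ exists. Integrability against $\varphi_1(\cdot-s)$ for almost every $s$ implies it for all $s$. So $b_V(a,\cdot)*\varphi_1$ is entire, with modulus at most $ce^{t^2/2}$ at $it$. Equation (1) extends to $\mathbb C$. Lemma 1 applies to both action probabilities, and gives

$$
|q(it,a)|\le e^{O(|t|)}\qquad(|t|\to\infty).
$$

Let $u(x)=V(x+x_1)\varphi_v(x)$. By (8) and (9), $|\hat u(k)|\le ce^{-vk^2/2+\kappa|k|}$ for some $\kappa$. Fourier inversion gives

$$
|u(x+iy)|\le ce^{(|y|+\kappa)^2/(2v)}.
$$

Evaluating at $-x_1+it$ and dividing by $\varphi_v$ shows that $|V(it)|\le e^{O(|t|)}$.

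Put $D=q(\cdot,1)-q(\cdot,0)$. Since $\bar\pi(1\mid\cdot)D=V-q(\cdot,0)$, sharpness now gives

$$
|D(it)|\le e^{-t^2/2+O(|t|)}.
$$

We also have $D(s)=(f*\varphi_v)(\rho s)$, where $f(x)=\beta_1-\beta_0+\gamma\{V(x+x_1)-V(x+x_0)\}$. By (8),

$$
|f(x)\varphi_v(x)|\le c(1+|x|)e^{-x^2/(2v)},\qquad |\widehat{f\varphi_v}(k)|\le e^{-(v+v^2/\rho^2)k^2/2+O(|k|)}.
$$

Hardy's theorem (1933) states that a function bounded by $ce^{-x^2/(2v_1)}$, whose Fourier transform is bounded by $ce^{-v_2k^2/2}$ with $v_2>v_1$, vanishes. Choosing $v<v_1<v_2<v+v^2/\rho^2$ gives $f=0$, and so $D=0$.

Thus $V=q(\cdot,a)$ for each $a$. Iterating (9), with the remainder vanishing by linear growth, gives

$$
V(s)=\frac{\beta s}{1-\gamma\rho}+\frac1{1-\gamma}\Big(\beta_a+\frac{\gamma\beta x_a}{1-\gamma\rho}\Big)\qquad\text{for both }a.
$$

This contradicts (5). ∎

### A.2 Gaussian Smoothing

Write $G_\Sigma f(z)=\mathbb Ef(z+\Sigma^{1/2}N)$. Call $f\in\mathcal E(\mathcal I)$ *extremal for $\mathcal I$* if, for every real $y$, every $\delta>0$ and all large $K$, there is $y'$ with

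$$
|y'-y|<\delta,\qquad \log|f(iKy')|\ge K^2(y^\top\mathcal Iy-\delta)/2.
$$

It suffices to check this for a dense set of $y$.

**Lemma 4.** Let $f\in\mathcal E(\mathcal I)$.

1. $\|G_\Sigma f\|_{\Phi_\Sigma(\mathcal I)}\le\|f\|_{\mathcal I}$.
2. If $\Sigma^{1/2}\mathcal I\Sigma^{1/2}\prec I$, then $f(z)=\mathbb Ef(z+\Sigma^{1/2}(N+iN'))$, with absolute convergence.
3. If $f$ is extremal for $\mathcal I$, then $G_\Sigma f$ is extremal for $\Phi_\Sigma(\mathcal I)$.

**Proof.** For part 1, shift the Gaussian integration variable by $-iu$. This gives

$$
|G_\Sigma f(x+iy)|\le\|f\|_{\mathcal I}\exp\tfrac12\{(y-\Sigma^{1/2}u)^\top\mathcal I(y-\Sigma^{1/2}u)+|u|^2\}.
$$

The minimum over $u$ of the expression in braces is $y^\top\Phi_\Sigma(\mathcal I)y$.

For part 2, the hypothesis gives absolute convergence. The law of $N+iN'$ is invariant under multiplication by $e^{i\alpha}$. Average over $\alpha$ and apply the mean value property.

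Part 3 uses the localization argument familiar from the Gärtner–Ellis theorem. Both $G$ and $\Phi$ are semigroups in $\Sigma$, and $\Phi_\Sigma(\mathcal I)\preceq\mathcal I$. By dividing $\Sigma$ into equal small pieces, we may assume the hypothesis of part 2. With $g=G_\Sigma f$ and $\mathcal I'=\Phi_\Sigma(\mathcal I)$, we then have

$$
f(iKy)=cK^d\int g\big(iK(y+\Sigma^{1/2}u)\big)e^{-K^2|u|^2/2}\,du. \tag{10}
$$

By part 1, the integrand has modulus at most $ce^{K^2\Psi(y,u)/2}$, where

$$
\Psi(y,u)=(y+\Sigma^{1/2}u)^\top\mathcal I'(y+\Sigma^{1/2}u)-|u|^2.
$$

This is strictly concave in $u$. Its maximum is $y^\top\mathcal Iy$, attained at $u_y=\Sigma^{1/2}\mathcal Iy$. Hence, for some $c_0>0$,

$$
\Psi(y,u)\le y^\top\mathcal Iy-c_0|u-u_y|^2. \tag{11}
$$

Suppose extremality of $g$ fails at a point $w$, for some $\delta$ and along a sequence $K\to\infty$. Choose $y$ with $w=(I+\Sigma\mathcal I)y=y+\Sigma^{1/2}u_y$, and consider (10) at points $y'$ near $y$.

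By continuity there is $r>0$ such that, for $|y'-y|\le r$ and $|u-u_{y'}|\le r$, the integrand has modulus at most $\exp\{K^2(y^\top\mathcal Iy-\delta/2)/2\}$ along this sequence. By (11), the remaining integral is at most $c\exp\{K^2(y'^\top\mathcal Iy'-c_0r^2/2)/2\}$.

On a smaller neighborhood of $y$, both exponents are uniformly below $K^2y^\top\mathcal Iy/2$ by a fixed multiple of $K^2$. This contradicts extremality of $f$. ∎

### A.3 Proofs for Section 4: Upper Bound

**Proof of Lemma 2.** The case $h=1$ follows from (3) and Assumption 1(b). With $f=\sum_{a'}Q_{t+1,h}(a',\cdot)$,

$$
Q_{t,h+1}(a,s)=\bar\pi(a\mid s)\,\mathbb E[(G_\Sigma f)(Fs+\xi_t)\mid A_t=a],
$$

where termination contributes zero. Real translations preserve the norms in Definition 1. The induction step follows from (3) and Lemma 4(1). ∎

**Proof of Lemma 3.** Put $V_t=\sum_aQ_t(a,\cdot)$. Given $(\mathfrak J_{t-1},S_t,A_t)$, the observation $O_t$ is independent of $(R_t,S_{t+1})$. Therefore

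$$
\sum_a\mathbb E[e^b_{t,a}Q_t(a,S_t)]=\mathbb E[\omega_tV_t(S_t)]-\mathbb E[\omega_{t+1}\{R_t+\gamma V_{t+1}(S_{t+1})\}].
$$

Multiply by $\gamma^t$ and sum. The series telescopes, since $|\omega_t|\le B\gamma^{-t/2}$.

If $b$ is a weight bridge, Assumption 1(a) at time $t-1$ gives $\mathbb E[\omega_tf(S_t)]=\mathbb E_{\pi^e}f(S_t)$. This is immediate for $t=0$. The assumption at time $t$ gives the same value for the other term of the residual. ∎

**Lemma 5 (Interpolation).** Let $\mu$ be a signed measure on $\mathbb R^m$ with total variation $\|\mu\|<\infty$. Let $2\epsilon<\theta\le1$, $\alpha=\theta-2\epsilon$ and $\|f\|_{I/\theta}\le1$. For $R\ge1$,

$$
\Big|\int f\,d\mu\Big|\le c\,\epsilon^{-m/2}\Big\{R^{m/2}(\epsilon^{-m/4}\|\mu\|)^{1-\alpha}\|\mu*\varphi_{1+\epsilon}\|_2^\alpha+|\mu|(|x|>R)+\|\mu\|e^{-R}\Big\},
$$

where $c$ depends only on $m$.

**Proof.** Put $v=\theta-\epsilon$ and $f_0(x)=\mathbb Ef(x+i\sqrt vN)$. Then $|f_0|\le(1-v/\theta)^{-m/2}\le\epsilon^{-m/2}$, and $f=f_0*\varphi_v$ by Lemma 4(2). Hence

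$$
\Big|\int f\,d\mu\Big|\le\epsilon^{-m/2}\|\mu*\varphi_v\|_1.
$$

The part of this $L^1$ norm outside the ball of radius $2R$ is at most $|\mu|(|x|>R)+\|\mu\|\Pr(|N|>R)$. The part inside is at most $cR^{m/2}\|\mu*\varphi_v\|_2$.

Since $v=(1-\alpha)\epsilon+\alpha(1+\epsilon)$, Plancherel's identity and Hölder's inequality give

$$
\|\mu*\varphi_v\|_2\le\|\mu*\varphi_\epsilon\|_2^{1-\alpha}\,\|\mu*\varphi_{1+\epsilon}\|_2^\alpha.
$$

Finally, $\|\mu*\varphi_\epsilon\|_2\le\epsilon^{-m/4}\|\mu\|$. ∎

**Proof of Theorem 2.** Put $\delta_n=\sqrt{\log(2|\mathcal W|)/n}$. Define signed measures by

$$
\int f\,d\mu^b_{t,a}=\mathbb E[e^b_{t,a}f(CS_t)].
$$

The noise in $O_t$ is independent of $(e^b_{t,a},S_t)$. The population version of $\hat L$ is therefore

$$
L(b)=\sum_{t,a}\gamma^t\|\mu^b_{t,a}*\varphi_{1+\epsilon}\|_2.
$$

It vanishes at a weight bridge, by Lemma 3.

*Concentration.* Let

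$$
\Delta(b)=\sum_{t,a}\gamma^t\big\|(\mathbb E_{\mathcal D}-\mathbb E)[e^b_{t,a}\varphi_\epsilon(\cdot-O_t)]\big\|_2.
$$

Since $|e^b_{t,a}|\le2B\gamma^{-t/2}$, its mean is at most $c\epsilon^{-m/4}n^{-1/2}$. Replacing one trajectory changes it by at most $c\epsilon^{-m/4}/n$. McDiarmid's inequality, a union bound and the definition of $\hat b$ give

$$
\mathbb EL(\hat b)\le2\,\mathbb E\max_b\Delta(b)\le c\epsilon^{-m/4}\delta_n. \tag{12}
$$

The weighted returns are bounded by $B/(1-\sqrt\gamma)$, so Hoeffding's inequality likewise gives $\mathbb E|\hat J-J_{\hat b}|\le c\delta_n$.

*Tails.* Take $R=(1+B\|C\|)\log n$. By Assumption 1(c), uniformly in $b$,

$$
\sum_{t,a}\gamma^t\|\mu^b_{t,a}\|\le c,\qquad \sum_{t,a}\gamma^t|\mu^b_{t,a}|(|x|>R)\le c/n. \tag{13}
$$

*One reward lag at a time.* By Lemma 3, $|J(\pi^e)-J_b|\le\sum_h\gamma^{h-1}D_h(b)$, where

$$
D_h(b)=\sum_{t\le H-h}\sum_a\gamma^t\big|\mathbb E[e^b_{t,a}Q_{t,h}(a,S_t)]\big|.
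$$

Note that $\delta_n^{-2\epsilon}\le c$. If $\theta_h\le2\epsilon$, the trivial bound $D_h\le c$ therefore gives $D_h\le c\delta_n^{\theta_h}$.

Suppose $\theta_h>2\epsilon$. By Lemma 2 and (7), $Q_{t,h}(a,\cdot)$ is bounded on every complex line with direction in $\ker C$. It is constant on such lines by Liouville's theorem. Thus $Q_{t,h}(a,s)=f(Cs)$, where $f(o)=Q_{t,h}(a,C^+o)$ and $C^+$ is the pseudoinverse. As $CC^+$ is an orthogonal projection, $\|f\|_{I/\theta_h}\le1$.

Apply Lemma 5 to each $\mu^b_{t,a}$, and sum using Hölder's inequality and (13). With $\alpha=\theta_h-2\epsilon$,

$$
D_h(b)\le c\epsilon^{-m/2}\{R^{m/2}\epsilon^{-(1-\alpha)m/4}L(b)^\alpha+1/n\}.
$$

Jensen's inequality and (12) give $\mathbb ED_h(\hat b)\le c(\log n)^{5m/4}\delta_n^{\theta_h}$. Summing over $h$ completes the proof. ∎

### A.4 Proofs for Section 4: Lower Bound

Call a choice of inputs and rewards a *stopping environment* if:

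- action $0$ ends the episode and has mean reward zero;
- every episode ends by a fixed finite time;
- rewards take values in $\{-1,1\}$ and satisfy Assumption 1(b).

Let $V(s)$ be the value of $\pi^e$ in this environment when $S_0=s$.

**Lemma 6 (Two loggers).** There is a two-element class $\mathcal W_0$, depending only on $\gamma$ and $\pi^e$, such that the following holds whenever $\mathcal W\supseteq\mathcal W_0$ and $B\ge B_0$.

Take a stopping environment and a density $p=(1-\lambda)\varphi_1+\lambda\varphi_\tau$, where $0<\lambda\le1$. Suppose that $\sum_t\gamma^{t/2}\mathbb Ee^{|S_t|}\le B/3$ when $S_0\sim p$ and action $1$ is always taken. If

$$
k^\top(C^\top C+I/\tau)^{-1}k\ge\log(16n), \tag{14}
$$

then

$$
\mathcal R_n\ge\tfrac1{40}\big(\lambda|\widehat{V\varphi_\tau}(k)|-\|V\|_\infty n^{-1/2}\big).
$$

**Proof.** *A perturbation that the proxy barely detects.* Put $\iota=1/(4\sqrt n)$, and write $Z\psi(o)=\int\psi(s)\varphi_1(o-Cs)\,ds$. Let $\psi_0(s)=\lambda\varphi_\tau(s)\cos(k\cdot s+\phi)$, choosing the phase $\phi$ so that $\int V\psi_0=\lambda|\widehat{V\varphi_\tau}(k)|$.

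Under the prior $\varphi_\tau$, the posterior given $O_0$ is Gaussian with covariance $(C^\top C+I/\tau)^{-1}$. By (14), its characteristic function at $k$ has modulus at most $\iota$. Hence $|Z\psi_0|\le\iota Zp$ and $|\int\psi_0|\le\iota$. The function $\psi=(\psi_0-p\int\psi_0)/2$ satisfies

$$
|\psi|\le p,\quad \int\psi=0,\quad |Z\psi|\le\iota Zp,\quad \int V\psi\ge\tfrac12\big(\lambda|\widehat{V\varphi_\tau}(k)|-\iota\|V\|_\infty\big).
$$

*The two laws.* Draw hidden signs $X,Y\in\{-1,1\}$ with $\mathbb EY=0$ and the moments listed below.

| Model | $\alpha$ | $\beta$ | $\mathbb EX$ | $\mathbb E[XY]$ |
|---|---|---|---|---|
| 0 | $1/4$ | $1/2$ | $0$ | $1/2$ |
| 1 | $1/8$ | $1$ | $1/5$ | $1/5$ |

Given $(X,Y)$, independently draw:

- $S_0$ with density $p+X\psi$;
- a sign $U=O_{-1}$ with mean $\beta Y$;
- an action $A_0$ with mean $1/2+\alpha Y$.

At all later times take action $1$ with probability $\sqrt\gamma$. The two policy values differ by $\frac15\int V\psi$.

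*Indistinguishability.* In both models, $\mathbb EU=0$, $\mathbb EA_0=1/2$, and

$$
\begin{aligned}
\mathbb E[UA_0]&=\alpha\beta=\tfrac18,\\
\mathbb E[XA_0]&=\tfrac12\mathbb EX+\alpha\mathbb E[XY]=\tfrac18,\\
\mathbb E[UXA_0]&=\beta\big(\tfrac12\mathbb E[XY]+\alpha\mathbb EX\big)=\tfrac18.
\end{aligned}
$$

So the laws of $(U,X)$ agree on $\{A_0=1\}$. Consequently, the laws of the entire trajectory agree on that event.

On $\{A_0=0\}$, we observe only $(U,O_0)$ and an independent fair reward. In model $j$, the density of $(U,O_0)$ on this event is

$$
\Pr(U=u,A_0=0)\,Zp(o)\,\{1+\zeta_j(u,o)\},\qquad|\zeta_j|\le\iota.
$$

The first factor is common to both models. The chi-squared divergence between the trajectory laws is therefore at most $2\iota^2/(1-\iota)\le1/(4n)$. By Pinsker's inequality, the total variation distance between the $n$-sample laws is at most $1/\sqrt8$.

*Making the logger a function of the state.* So far, $A_0$ depends on the additional variable $Y$. To encode $Y$ in the state, replace $S_0$ by

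$$
\delta\lfloor S_0/\delta\rfloor+\tfrac\delta2\mathbf 1\{Y=1\}(1,0,\ldots,0)^\top,
$$

with rounding performed coordinatewise. Now $Y$ is a function of the state, and $U$ and $A_0$ are conditionally independent given the state. Both models thus have the form required in Section 2.

Given $A_0$, the law of the observed trajectory from time $0$ is continuous in the initial state in total variation. To see this, condition on the inputs, process noises and later actions, whose law does not depend on that state. What remains is a finite product of Gaussian and two-point laws with continuous means.

As $\delta\to0$, the observed laws and the values therefore converge to those above. For small $\delta$, the $n$-sample distance is at most $1/2$. Since $p\pm\psi\le2p$, Assumption 1(c) also holds for small $\delta$.

*Weight bridges.* For each row of the table, define

$$
b_0(a,U)=\frac{1/2-(2a-1)\alpha U/\beta}{1/4-\alpha^2},
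$$

$$
b_t(a,\mathfrak J_{t-1})=\frac{b_0(1,U)\prod_{l=0}^{t-1}\pi^e(1\mid O_l)}{\gamma^{(t-1)/2}\,\pi^b_t(a)}\qquad(t\ge1).
$$

Then $\mathbb E[b_0(a,U)\mid S_0,A_0=a]=1/\pi^b_0(a\mid S_0)$. Reaching time $t$ requires all earlier actions to equal $1$, so a change of measure gives Assumption 1(a) at every $t$. Moreover, $|b_0|\le6$ and $|b_t|\le6\gamma^{-t/2}/(1-\sqrt\gamma)$. These two sequences form $\mathcal W_0$.

*Conclusion.* When the total variation distance is at most $1/2$, Le Cam's inequality bounds the larger of the two risks below by a quarter of the difference in values. Letting $\delta\to0$ gives $\mathcal R_n\ge\frac1{20}\int V\psi$. ∎

**Proof of Theorem 3.** Theorem 2 gives the upper bound.

We always have $\mathcal R_n\ge cn^{-1/2}$. Indeed, take logger 0 above with $p=\varphi_1$ and $\psi=0$, and end every episode after time $0$. Compare sign-valued rewards whose mean is identically $0$ or identically $1/(2\sqrt n)$. This settles the case $\theta^*=1$.

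Otherwise, fix $\theta\in(\theta^*,1)$ and a finite $h\le H$ with $\theta_h<\theta$. For sufficiently large $\tau$,

$$
\theta(\mathcal I_h+I/\tau)\not\preceq C^\top C+I/\tau.
$$

Inversion reverses the order on positive definite matrices. After scaling, there is therefore a vector $k$ with

$$
k^\top(\mathcal I_h+I/\tau)^{-1}k<\theta,\qquad k^\top(C^\top C+I/\tau)^{-1}k>1. \tag{15}
$$

Choose the following stopping environment. Action $1$ has input zero, except that at time $0$ it ends the episode with probability $1-\lambda$. Every episode ends after time $h-1$. The only nonzero mean reward is

$$
r_{h-1}(s,1)=e^{-s^\top\Lambda s/2}.
$$

The moment sum in Lemma 6 is at most $\mathbb Ee^{|N|}+O(\lambda)$. Fix $\lambda>0$ small enough that it is at most $B/3$.

The value $V$ is a positive constant times $f_h$, where

$$
f_1(s)=\bar\pi(1\mid s)e^{-s^\top\Lambda s/2},\qquad f_{j+1}(s)=\bar\pi(1\mid s)\,(G_\Sigma f_j)(Fs).
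$$

We claim that $f_j$ is extremal for $\mathcal I_j$. The reward is extremal for $\Lambda$ by direct evaluation. Smoothing preserves extremality by Lemma 4(3). Composition with the invertible matrix $F$ preserves it while replacing $\mathcal I$ by $F^\top\mathcal IF$.

It remains to consider multiplication by $\bar\pi$. Suppose $y$ is not orthogonal to any nonzero row of $MC$. Sharpness gives, uniformly for $y'$ near $y$,

$$
\log|\bar\pi(1\mid iKy')|\ge K^2y'^\top\Gamma y'/2-O(K),
$$

since zero rows contribute positive constants. Such $y$ are dense. Multiplication by $\bar\pi$ therefore preserves extremality while adding $\Gamma$, which proves the claim.

By Lemma 4(3) again, $V*\varphi_\tau$ is extremal for $\Phi_{\tau I}(\mathcal I_h)$. Note that

$$
\tau^2\Phi_{\tau I}(\mathcal I_h)-\tau I=-(\mathcal I_h+I/\tau)^{-1}.
$$

Apply extremality at $y=\tau k$ with $K^2=\log(16n)$. By (8) and the strict inequalities in (15), for every large $n$ there is $k'$ near $k$ such that $Kk'$ satisfies (14) and

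$$
|\widehat{V\varphi_\tau}(Kk')|\ge e^{-\theta K^2/2}=(16n)^{-\theta/2}.
$$

Since $\theta<1$, Lemma 6 gives $\mathcal R_n\ge cn^{-\theta/2}$ for all large $n$. Let $\theta\downarrow\theta^*$. ∎

### A.5 Proof for Section 5

**Proof of Theorem 4.** If $\bar\pi$ is constant, (3) holds with $\Gamma=0$. The proof of Theorem 2 then applies with every $\theta_h=1$. The lower bound $cn^{-1/2}$ proved above did not use sharpness. This gives part 1.

*Upper bound in part 2.* Here $\mathcal I_h=h\Gamma+\Lambda\preceq(h+1)C^\top C$, so $\theta_h\ge1/(h+1)$. By the arithmetic–geometric mean inequality,

$$
\gamma^{h-1}n^{-1/(2(h+1))}\le\gamma^{-2}e^{-\sqrt{2\log(1/\gamma)\log n}}.
$$

Use this in Theorem 2 for $h\le\log n$. The remaining terms are polynomially small in $n$.

*Lower bound in part 2.* Write $\bar\pi=\bar\pi(1\mid\cdot)$, and let $T_h$ be the Chebyshev polynomial of degree $h$. Its three-term recurrence shows that

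$$
T_h(x-\tfrac12)=\sum_{t=0}^ha_tx^t\quad\text{with}\quad\sum_t|a_t|\le4^h.
$$

Take the stopping environment in which action $1$ leaves the state unchanged, episodes end after time $h$, and $r_t(s,1)=(\gamma/4)^h\gamma^{-t}a_t$. These means lie in $[-1,1]$. Its value function is

$$
V=\sum_{t=0}^h\gamma^tr_t\bar\pi^{t+1}=(\gamma/4)^h\,\bar\pi\cos(h\vartheta),\qquad\vartheta=\arccos(\bar\pi-\tfrac12).
$$

The function $\vartheta$ is smooth and nonconstant, with bounded first and second derivatives. Put $u_h=\bar\pi\varphi_1\cos(h\vartheta)$. Then $\|u_h\|_2\le c$, $\|\nabla^2u_h\|_2\le ch^2$, and

$$
h^{-2}\|\nabla u_h\|_2^2\longrightarrow\tfrac12\int\bar\pi^2\varphi_1^2|\nabla\vartheta|^2>0.
$$

The limit follows from the Riemann–Lebesgue lemma, because the image of the measure $\bar\pi^2\varphi_1^2|\nabla\vartheta|^2ds$ under $\vartheta$ is absolutely continuous.

By Plancherel's identity, $\int|k|^2|\hat u_h(k)|^2dk\ge c_0h^2$ for large $h$, with $c_0>0$. For $0<\kappa<1$, the two norm bounds show that the regions $|k|<\kappa h$ and $|k|>h/\kappa$ each contribute at most $c\kappa^2h^2$. Fix $\kappa$ small enough that the intervening region contributes at least $c_0h^2/2$. That region has volume $O(h^d)$, so it contains a point $k$ with

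$$
|k|\ge\kappa h,\qquad|\hat u_h(k)|\ge ch^{-d/2}.
$$

Choose

$$
h=\Big\lceil\kappa^{-1}\sqrt{(1+\|C\|^2)\log(16n)}\Big\rceil.
$$

Then (14) holds with $\tau=1$. With $\lambda=1$, the moment sum in Lemma 6 is at most $\mathbb Ee^{|N|}/(1-\sqrt\gamma)\le B/3$. Since $\|V\|_\infty\le(\gamma/4)^h$, that lemma gives

$$
\mathcal R_n\ge\tfrac1{40}(\gamma/4)^h\big(ch^{-d/2}-n^{-1/2}\big)\ge e^{-c_1\sqrt{\log n}}
$$

for all large $n$. ∎
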